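# Exact strong limit theorems for weighted empirical distribution functions based on uniform spacings

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\hat F_n$ be the empirical distribution function of the transformed circular $m$-spacings, $m\ge1$ fixed, of the first $n-1$ terms of a sequence of independent uniform $(0,1)$ variables. We determine the almost sure value of
$$\limsup_{n\to\infty}\ \frac n{b_n}\sup_{0<t<1}w(t)|\hat F_n(t)-t|$$
for every Borel weight $w\ge0$ that is bounded on compact subsets of $(0,1)$ and every norming sequence with $b_n/\sqrt n\uparrow\infty$. Power normings give the Glivenko–Cantelli-type theorem of Einmahl and van Zuijlen (1992), freed from its monotonicity assumption and extended to overlapping spacings. The norming $(2n\log\log n)^{1/2}$ gives a weighted law of the iterated logarithm, with the exact constant and an integral test that differs between the two tails.

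*Keywords:* Glivenko–Cantelli theorems, integral tests, law of the iterated logarithm, uniform spacings, weighted empirical process.

## 1. Introduction and main results

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and fix an integer $m\ge1$. Extend the order statistics of $U_1,\dots,U_{n-1}$ by $U_{0:n-1}=0$ and $U_{n+i:n-1}=1+U_{i:n-1}$. For $n>m$ the circular $m$-spacings are
$$D_{i,n}=U_{i+m:n-1}-U_{i:n-1},\qquad i=0,\dots,n-1 .$$
For $m=1$ these are the ordinary spacings. Let $G$ be the distribution function (d.f.) with density $g(x)=x^{m-1}e^{-x}/(m-1)!$, let $\bar G=1-G$, and put
$$\mathbf D_{i,n}=G(nD_{i,n}),\qquad \hat F_n(t)=\frac1n\sum_{i=0}^{n-1}1\{\mathbf D_{i,n}\le t\}.$$

Write $Q$ for the class of bounded Borel functions $q:(0,1]\to(0,\infty)$ that are bounded away from zero on each $[\eta,1]$, $\eta>0$. For $q,\tilde q\in Q$ let
$$\Delta_{n,\alpha}(q,\tilde q)=\sup_{0<t<1}\frac{n^\alpha|\hat F_n(t)-t|}{q(t)\tilde q(1-t)} .$$
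Einmahl and van Zuijlen (1988) treated power weights. From that work they derived the following criterion.

**Theorem** (Einmahl and van Zuijlen, 1992). *Let $m=1$ and $0\le\alpha<\frac12$. Let $q,\tilde q\in Q$ be such that $q(t)/t^{1-\alpha}$ and $\tilde q(t)/t^{1-\alpha}$ are non-increasing. If*
$$\int_0^1q(t)^{-1/(1-\alpha)}dt<\infty\quad\text{and}\quad\int_0^1\log(1/t)\,\tilde q(t)^{-1/(1-\alpha)}dt<\infty,\tag{1.1}$$
*then $\Delta_{n,\alpha}(q,\tilde q)\to0$ a.s. Otherwise $\limsup\Delta_{n,\alpha}(q,\tilde q)=\infty$ a.s.*

We remove the restrictions on $m$ and on the shape of the weight. We also admit normings down to and beyond that of the law of the iterated logarithm, where the limit superior can be finite and positive. Assume that
$$w:(0,1)\to[0,\infty)\ \text{is Borel and bounded on compact sets},\qquad 0<b_n/\sqrt n\uparrow\infty ,\tag{1.2}$$
where $\uparrow$ means non-decreasing. Our statistic is
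$$T_n=\frac n{b_n}\sup_{0<t<1}w(t)|\hat F_n(t)-t| .$$

Three quantities govern $T_n$. Let $w^*(t)$ be the supremum of $w$ over the closed interval with endpoints $t$ and $\frac12$. The sets $A_n=\{t:w^*(t)\le b_n\}$ are intervals increasing to $(0,1)$. The first quantity is
$$J=\sum_{n=1}^\infty\mu\big((0,1)\setminus A_n\big),\qquad\text{where }\ \mu(dt)=\log\frac e{1-t}\,dt .$$
Next, let $N$ be a Poisson process with intensity 1, and for $t=G(x)$ put
$$\sigma^2(t)=t-2xt^2-(t+xg(x))^2+2\int_0^xP\{N(x)\ge m-1,\ N(x+u)-N(u)\ge m\}\,du .\tag{1.3}$$
For $m=1$ this equals $t(1-t)-(1-t)^2\log^2(1-t)$. With $v_n=nb_n^{-2}\sup_{t\in A_n}w^2(t)\sigma^2(t)$, define
$$\gamma=\inf\Big\{\lambda>0:\sum_n\frac1n\exp\Big(-\frac{\lambda^2}{2v_n}\Big)<\infty\Big\},\qquad
\delta=\limsup_{n\to\infty}\frac n{b_n}\sup_{t\notin A_n}w(t)\min(t,1-t).$$
Here $\sup\emptyset=0$, $\inf\emptyset=\infty$ and $\exp(-\lambda^2/0)=0$.

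**Theorem 1.** *Let $m\ge1$ be fixed and assume (1.2). Then, almost surely,*
$$\limsup_{n\to\infty}T_n=\begin{cases}\max(\gamma,\delta)&\text{if }J<\infty,\\ \infty&\text{if }J=\infty.\end{cases}$$
*If $J<\infty$ and $b_n/n$ is non-increasing, then $\delta=0$.*

**Corollary 1.** *Let $m\ge1$ be fixed, $0\le\alpha<\frac12$ and $q,\tilde q\in Q$. Put $q_*(t)=\inf_{[t,1]}q$ and $\tilde q_*(t)=\inf_{[t,1]}\tilde q$. If (1.1) holds with $q_*,\tilde q_*$ in place of $q,\tilde q$, then $\Delta_{n,\alpha}(q,\tilde q)\to0$ a.s. Otherwise $\limsup\Delta_{n,\alpha}(q,\tilde q)=\infty$ a.s.*

**Remark 1.** Put $p=1/(1-\alpha)$. If $q(t)/t^{1-\alpha}$ is non-increasing, then $q(u)^{-p}\le2\int_u^{2u}q(s)^{-p}s^{-1}ds$ for $u\le\frac12$. Hence $q_*(t)^{-p}\le C+2\int_t^1q(s)^{-p}s^{-1}ds$, and by Fubini's theorem Corollary 1 contains the theorem quoted above. For general weights (1.1) itself is not sufficient: take $\tilde q\equiv1$, and $q=1$ except that $q(1/k)=1/k$ for $k=1,2,\dots$

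The next result covers the boundary $\alpha=\frac12$. Write $Lx=\log\max(x,e)$.

**Corollary 2.** *Let $m\ge1$ be fixed and let $w$ be as in (1.2). If*
$$\int_0^1\frac{w^*(t)^2}{LLw^*(t)}\,\log\frac e{1-t}\,dt<\infty,\tag{1.4}$$
*then*
$$\limsup_{n\to\infty}\Big(\frac n{2LLn}\Big)^{1/2}\sup_{0<t<1}w(t)|\hat F_n(t)-t|=\sup_{0<t<1}w(t)\sigma(t)\quad a.s.$$
*If (1.4) fails, the limit superior is almost surely infinite.*

**Remark 2.** For $m=1$ and $w\equiv1$ the constant is $\max_{x>0}(e^{-x}-(1+x^2)e^{-2x})^{1/2}\approx0.386$. The corresponding Chung–Smirnov constant for independent observations is $\frac12$. For
$$w(t)=(t(1-t))^{-1/2}\Big(\log\frac et\Big)^{-\beta}\Big(\log\frac e{1-t}\Big)^{-\tilde\beta}$$
the limit superior is finite if and only if $\beta>\frac12$ and $\tilde\beta>1$.

**Remark 3.** The term $\delta$ cannot be dropped from Theorem 1. Let $n_k=2^{k^2}$ and $b_n=(nn_k)^{1/2}$ for $n_{k-1}<n\le n_k$. Let $w(t)=1/t$ at the points $(n_{k-1}n_k)^{-1/2}$, $k\ge2$, and $w=0$ elsewhere. Then $J<\infty$, $\gamma=0$ and $\delta=1$.

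**Discussion of the results.** For independent observations, results like Corollary 1 are due to Lai (1974), Wellner (1977) and Andersen, Giné and Zinn (1988). The weighted law of the iterated logarithm in that setting is due to James (1975). The form of $\gamma$ comes from U. Einmahl and Li (2008), who treat sums of i.i.d. Banach space valued variables. We also follow them in using their Fuk–Nagaev inequality for the upper bound and a non-uniform Berry–Esseen estimate for the lower bound.

For spacings, the additional logarithm in the right tail was found by Einmahl and van Zuijlen (1988). Their theorem for power weights allows some normings outside (1.2), so it is not entirely contained in ours. Gaussian approximations of spacings processes are given by Aly, Beirlant and Horváth (1984), Lo (2014) and Bouzebda and Nessigha (2026). These rest on the representation of spacings by normalized exponential variables. That representation is valid for each $n$ separately, but it does not describe the joint law in $n$, on which Theorem 1 depends. Krebs (2020) proves laws of the iterated logarithm for geometric functionals in growing windows, again a different joint law. We are not aware of an earlier determination of the constant in Corollary 2, even for $m=1$ and $w\equiv1$.

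Our method is to cut the circle into arcs and to regard the history of each arc, over a whole range of sample sizes, as one random vector. After Poissonization these vectors are independent.

## 2. Proofs of the results

Throughout, $n$ is large, and $C,c$ are positive constants not depending on $n$ or on the running variables. The symbol $\asymp$ denotes two-sided bounds with such constants. Put $\psi(x)=(1+x)\min(G(x),\bar G(x))$. Since $G(x)\asymp x^m$ on $(0,1]$ and $\bar G(x)\asymp x^{m-1}e^{-x}$ on $[1,\infty)$,
$$xg(x)\le C\psi(x),\qquad x^2|g'(x)|\le C(1+x)\psi(x),\qquad(1+x)^2\psi(x)\le C.\tag{2.1}$$
Moreover, $\psi(x)$ has the same order as the $\mu$-measure of the shorter of the intervals $(0,G(x))$ and $(G(x),1)$.

Let $x_j=2^j$ for $j\le0$ and $x_j=j+1$ for $j\ge0$. Put $I_j=[x_j,x_{j+1}]$ and $\psi_j=\psi(x_j)$. Then $\psi\asymp\psi_j$ on $I_j$, and $\mu(G(I_j))\asymp\psi_j\asymp\psi_{j+1}$.

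We use the following two inequalities for independent centred $\xi_i$ with sum $\Xi$.

**Fact A** (Einmahl and Li, 2008, Theorem 4 of the arXiv version). *Let the $\xi_i$ take values in $\mathbb R^d$ with the maximum norm, and let $\Lambda$ be the largest variance of a coordinate of $\Xi$. For $u,\varepsilon>0$,*
$$P\{\|\Xi\|\ge2E\|\Xi\|+u\}\le\exp\Big(-\frac{u^2}{(2+\varepsilon)\Lambda}\Big)+C_\varepsilon u^{-3}\sum E\|\xi_i\|^3,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

**Fact B** (Bikelis, 1966). *Let the $\xi_i$ be real, $V=\operatorname{Var}\Xi>0$, and let $\Phi$ be the standard normal d.f. For $u>0$ and an absolute constant $C$,*
$$P\{\Xi>u\}\ge1-\Phi(u/\sqrt V)-Cu^{-3}\sum E|\xi_i|^3 .$$

**The Poisson embedding.** Let $\mathbb T=\mathbb R/\mathbb Z$, and take a Poisson process with Lebesgue intensity on $\mathbb T\times(0,\infty)$. We call the coordinates position and arrival time. Let $\Pi_s$ be the set of positions that have arrived by time $s$, also viewed as a counting measure. Let $\mathcal F_s$ be the $\sigma$-field generated by the process up to time $s$, and $S_n$ the $n$th arrival time.

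Measuring positions from the first point produces the sequence $U_1,U_2,\dots$ So we may take the $D_{i,n}$, simultaneously for all $n$, to be the distances from the points of $\Pi_{S_n}$ to their $m$th successors. Almost surely, $S_n-n=o(n^{2/3})$.

For Borel $B\subset\mathbb T$ and $0<y<\frac12$ put
$$K_B^-(s,y)=\#\{v\in\Pi_s\cap B:\Pi_s(v,v+y]\ge m\},\qquad K_B^+(s,y)=\Pi_s(B)-K_B^-(s,y).$$
By the Mecke formula (Last and Penrose, 2018, Chapter 4), their means are $s|B|G(sy)$ and $s|B|\bar G(sy)$. Let $\kappa^-(z)=G(z)+zg(z)$ and $\kappa^+=1-\kappa^-$. With a tilde denoting centring at the mean, define
$$Z_B(s,y)=\tilde K_B^-(s,y)-\kappa^-(sy)\tilde\Pi_s(B)=-\tilde K_B^+(s,y)+\kappa^+(sy)\tilde\Pi_s(B).\tag{2.2}$$
The subscript is omitted when $B=\mathbb T$.

Two observations will be used repeatedly.

(O1) An arc of length $y$ contains at most $m$ points counted by $K^+(s,y)$. Otherwise the first of them would have $m$ successors within distance $y$.

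(O2) Consider a Poisson process on $\mathbb T$ with intensity $a$, and an arc $\Gamma$. The probability that $(u,u+y]$ contains fewer than $m$ points for some $u\in\Gamma$ is at most $(1+a|\Gamma|)\bar G(ay)$. Indeed, $u$ can be moved backwards to a point of the process or to the initial point of $\Gamma$ without increasing the count. The Mecke formula then gives the bound.

**Lemma 1.** *We have $\operatorname{Var}Z(s,y)=s\sigma^2(G(sy))$. The function $\sigma^2(t)/\min(t,1-t)$ is continuous and positive, and it tends to 1 at both ends of $(0,1)$.*

**Proof.** Put $x=sy$ and $t=G(x)$. The Mecke formula gives $\operatorname{Cov}(K^\pm,\Pi_s(\mathbb T))=s\kappa^\pm(x)$. Hence $\operatorname{Var}Z=\operatorname{Var}K^\pm-s\kappa^\pm(x)^2$.

In the bivariate Mecke formula, pairs of points at distance more than $y$ contribute nothing to the variance. The remaining pairs give
$$\operatorname{Var}K^-=st+2s\int_0^x\big(P\{N(x)\ge m-1,\ N(x+u)-N(u)\ge m\}-t^2\big)\,du .$$
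This proves the variance formula. From (1.3), $\sigma^2$ is continuous and $\sigma^2(t)\sim t$ as $t\downarrow0$.

The same computation with $K^+$ gives
$$\sigma^2(t)=\bar G(x)-2x\bar G(x)^2-\kappa^+(x)^2+2\int_0^xP\{N(x)\le m-2,\ N(x+u)-N(u)\le m-1\}\,du .$$
As $N(x+u)-N(x)$ is independent of $N(x)$, the integral is at most $P\{N(x)\le m-2\}\int_0^\infty\bar G(u)\,du$. This is $o(\bar G(x))$ as $x\to\infty$, so $\sigma^2(t)\sim1-t$ as $t\uparrow1$.

Finally, $Z(s,y)$ takes different values on the events $\{\Pi_s(\mathbb T)=0\}$ and $\{\Pi_s(\mathbb T)=1\}$. Hence $\sigma>0$. □

**Lemma 2.** *Let $(f_i,Y_i)$ be finitely many independent pairs. Suppose that $f_i$ is a random function on a subset of $\mathbb R^2$ which is a sum of at most $Y_i$ terms $\pm1_R$, each $R$ being a product of two intervals. Then, for $p=2,3$,*
$$E\sup\Big|\sum(f_i-Ef_i)\Big|^p\le C\Big[\Big(\sum EY_i^2\Big)^{p/2}+\sum EY_i^p\Big].$$

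**Proof.** We use the standard entropy argument (van der Vaart and Wellner, 1996, Chapters 2.2 and 2.3). Symmetrize with independent signs and condition on the pairs. Put $H^2=\sum Y_i^2$, and give each rectangle of $f_i$ the mass $Y_i/H^2$. The total mass is at most 1. For two points $a,a'$, the sum $\sum(f_i(a)-f_i(a'))^2$ is at most $H^2$ times the mass of the rectangles containing exactly one of them.

For $0<\varepsilon<1$, split each axis into $O(\varepsilon^{-2})$ single points and open intervals, such that the rectangles with a side ending in any one open interval have mass at most $\varepsilon^2/2$. This shows that the vectors $(f_i(a))_i$ can be covered by $C\varepsilon^{-4}$ Euclidean balls of radius $\varepsilon H$. These vectors have norm at most $H$. Dudley's entropy bound therefore bounds the conditional $p$th moment by $CH^p$. Rosenthal's inequality for the non-negative variables $Y_i^2$ completes the proof. □

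**Lemma 3.** (i) *Let $x_j\le5\log n$, and let $B$ be a union of disjoint arcs, each of length at least $n^{-1}\log n$. For $p=2,3$,*
$$E\sup\{|Z_B(s,y)|^p:\ n/2\le s\le2n,\ sy\in I_j\}\le C\big[(n|B|\psi_j)^{p/2}+n|B|\psi_j\big].$$

(ii) *For $x<1$, the probability that $K^-(s,x/s)>0$ for some $s\in[n/2,2n]$ is at most $Cn\psi(x)$. The same holds for $K^+$ when $1\le x\le5\log n$.*

(iii) *For $x\le4\log n$,*
$$E\sup_{|s-n|\le n^{2/3}}|Z(s,x/n)-Z(n,x/n)|^2\le Cn^{2/3}\psi(x).$$

**Proof.** Cut $\mathbb T$ into an even number of equal half-open cells of length $\ell\in[2(1+x_j)/n,\ 3(1+x_j)/n]$. At most $Cn|B|/(1+x_j)$ cells meet $B$, and only $y\le\ell$ occurs in (i). For a cell $\Gamma$, let $\Gamma'$ be its union with the next cell. Then $K^\pm_{B\cap\Gamma}$ depends only on the points over $\Gamma'$. So Lemma 2 can be applied to the even and to the odd cells separately.

*Case $j<0$.* Take $f=K^-_{B\cap\Gamma}$ on $[n/2,2n]\times(0,4x_j/n]$. The variable $\nu=\Pi_{2n}(\Gamma')$ is Poisson with bounded mean. Between arrivals over $\Gamma'$, the function $f$ does not depend on $s$ and is a sum of at most $\nu$ indicators of intervals in $y$.

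Also, $f$ vanishes outside the event $\mathcal E$ that $m+1$ of the $\nu$ points lie in an arc of length $4x_j/n$. We have $P(\mathcal E\mid\nu)\le C\nu^{m+1}x_j^m$. Thus $Y=\nu(\nu+1)1_{\mathcal E}$ is admissible in Lemma 2, and $EY^p\le C\psi_j$. The sum of these moments over the cells is at most $Cn|B|\psi_j$.

*Case $j\ge0$.* Split $[n/2,2n]$ into $x_j$ equal intervals, and consider one of them, $[s',s'']$. Put $y'=x_j/s''$, so that $s'y'\ge x_j-3$. Take $f=K^+_{B\cap\Gamma}$ on $[s',s'']\times[y',\ell]$. It is monotone in $y$, and $f\le C$ by (O1).

Now let $\nu$ count the arrivals over $\Gamma'$ during $(s',s'']$. It is Poisson with bounded mean. The function $f$ vanishes outside the event $\mathcal E$ that $\Pi_{s'}(u,u+y']<m$ for some $u\in\Gamma$. This event is independent of $\nu$, and $P(\mathcal E)\le C\psi_j$ by (O2). So $Y=C(\nu+1)1_{\mathcal E}$ is admissible, and $EY^p\le C\psi_j$. The sum over the cells is at most $Cn|B|\psi_j/x_j$. Apply Lemma 2 and add the results for the $x_j$ time intervals.

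In both cases the centred count satisfies the bound in (i). The coefficient $\kappa^\pm$ in the corresponding line of (2.2) is $O(\psi_j)$, and $E\sup_{s\le2n}|\tilde\Pi_s(B)|^p\le C(n|B|)^{p/2}$ by Doob's inequality. This proves (i). Adding the probabilities of the events $\mathcal E$ proves (ii).

For (iii), let $x\in I_j$, $y=x/n$ and $[s',s'']=[n-n^{2/3},n+n^{2/3}]$. Apply Lemma 2 to $f(s)=K^\pm_\Gamma(s,y)-K^\pm_\Gamma(s',y)$. This function vanishes unless a point arrives over $\Gamma'$ during $(s',s'']$.

- If $j<0$, such an arrival has probability at most $\nu n^{-1/3}$, given the $\nu$ positions. Hence we can take $Y$ with $EY^2\le Cn^{-1/3}\psi_j$.
- If $j\ge0$, define $\nu$ and $\mathcal E$ as in the second case, with $y'=y$, and take $Y=C\nu1_{\mathcal E}$. Then $EY^2\le Cx_jn^{-1/3}\psi_j$.

In either case the sum over the cells is at most $Cn^{2/3}\psi_j$. By (2.1), $\kappa^\pm(sy)$ varies by at most $Cn^{-1/3}(1+x)\psi_j$ on $[s',s'']$. So, by Doob's inequality, the other term of (2.2) contributes at most $Cn^{2/3}\psi_j^2+Cn^{1/3}(1+x)^2\psi_j^2\le Cn^{2/3}\psi_j$. □

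The next lemma concerns the extreme spacings. For $m=1$ see Devroye (1982) and Einmahl and van Zuijlen (1988). Related laws for maximal $m$-spacings are in Deheuvels and Devroye (1984).

**Lemma 4.** *Let $a_n\downarrow0$.*

(i) *$P\{\min_i\mathbf D_{i,n}\le a_n\text{ i.o.}\}$ is 0 or 1 according as $\sum a_n$ converges or diverges.*

(ii) *$P\{\max_i\mathbf D_{i,n}\ge1-a_n\text{ i.o.}\}$ is 0 or 1 according as $\sum a_n\log(1/a_n)$ converges or diverges.*

**Proof.** We may assume $0<a_n<\frac12$. Let $G(l_n)=\bar G(r_n)=a_n$. The two series behave like $\sum\psi(l_n)$ and $\sum\psi(r_n)$.

*Convergence.* We may replace $r_n$ by $\min(r_n,4\log n)$. For large $k$ and $2^k\le n<2^{k+1}$, the event in (i) implies $K^-(S_n,2l_{2^k}/S_n)>0$. The event in (ii) implies $K^+(S_n,(r_{2^k}-1)/S_n)>0$. Use Lemma 3(ii) with $3\cdot2^{k-1}$ in place of $n$. Cauchy condensation and the Borel–Cantelli lemma then give both assertions.

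*Divergence in (i).* Put $y_k=2^{-k-2}l_{2^{k+2}}$. Consider the event that $m+1$ of the points arriving during $(2^k,2^{k+1}]$ lie in an arc of length $y_k$. By looking at $\lfloor1/y_k\rfloor$ disjoint arcs, we see that its probability is at least $c\min(1,2^ka_{2^{k+2}})$. These events are independent, so infinitely many occur. For large $k$, occurrence implies $\min_inD_{i,n}\le l_n$ at $n=\Pi_{2^{k+1}}(\mathbb T)\le2^{k+2}$.

*Divergence in (ii).* Put
$$s_i=e^{\sqrt i},\quad z_i=\max(\sqrt i,\ 1+r_{\lceil2s_i\rceil}),\quad y_i=z_i/s_i,\quad e_i=s_i\bar G(z_i).$$
Retain only the large indices $i$ with $z_i\le\frac32\sqrt i$.

We claim that $\sum e_i=\infty$ over the retained indices. If $z_i=\sqrt i$ infinitely often, this is clear, because then $e_i\ge1$. Otherwise, group the terms of $\sum\psi(r_n)$ according to $2s_i\le n<2s_{i+1}$. This gives $\sum_is_i\psi(z_i)/\sqrt i=\infty$, summed over all $i$. The discarded terms are $O(s_i^{-1/3})$, hence summable, and the retained ones are $O(e_i)$. The claim follows.

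Let $X_i=K^+(s_i,y_i)$, so that $EX_i=e_i$. For retained $i\le j$, the product $X_iX_j$ counts pairs of points $(v,v')$. By the Mecke formula, pairs for which $[v,v+y_i]$ and $[v',v'+y_j]$ are disjoint contribute at most $e_ie_j$ to its mean. For the other pairs, $v'$ lies in $[v-y_j,v+y_i]$. Since $y_j\le\frac32y_i$, this arc is covered by $Cy_i/y_j$ arcs of length $y_j$. Condition on $\mathcal F_{s_i}$, use (O1), and apply (O2) to the points arriving during $(s_i,s_j]$. We obtain
$$EX_iX_j\le e_ie_j+Ce_i\frac{y_i}{y_j}(1+u)\bar G(u),\qquad u=z_j(1-s_i/s_j).$$

If $s_j\le2s_i$, then $y_i/y_j\le3$ and $u\ge(j-i)/4$. The last term, summed over these $j$, is at most $Ce_i$.

If $s_j>2s_i$, then $z_j-u\le\frac32s_i(\log s_j)/s_j\le\frac34\log(2s_i)$. As $e^x\bar G(x)$ is non-decreasing, $\bar G(u)\le(2s_i)^{3/4}\bar G(z_j)$. The last term is then at most $Cy_is_i^{3/4}e_ie_j\le Ce_ie_j$.

Consequently $E(\sum_{i\le k}X_i)^2\le C(\sum_{i\le k}e_i)^2$ for large $k$. By the Paley–Zygmund inequality, $X_i>0$ infinitely often with positive probability. For large $i$, $X_i>0$ implies that at stage $n=\Pi_{s_i}(\mathbb T)$ some normalized spacing exceeds $ny_i\ge z_i-1\ge r_n$. The Hewitt–Savage zero–one law finishes the proof. □

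Define
$$\tau(t)=\min\{n:t\in A_n\},\qquad M_p(n)=n\int\min(w^*/b_n,1)^p\,d\mu,\qquad\rho_n=M_3(n)+n^{-1/4}.$$
Note that $J=\int(\tau-1)\,d\mu$.

**Lemma 5.** *If $J<\infty$, then $M_2(n)\to0$ and $\sum\rho_n/n<\infty$. Moreover,*
$$n\psi(x)w(t)^2/b_n^2\le CM_2(n)\quad\text{for }t=G(x)\in A_n,\qquad\text{and}\qquad v_n\le CM_2(n).\tag{2.3}$$

**Proof.** By (1.2), $\min(w^*/b_n,1)\le\min(\tau/n,1)^{1/2}$. So $n\min(w^*/b_n,1)^2\le\tau$, and the left side tends to zero pointwise. Dominated convergence gives $M_2(n)\to0$. Also $\sum_n\min(\tau/n,1)^{3/2}\le3\tau$, which gives the second assertion.

For (2.3), note that $w^*\ge w(t)$ on the shorter of $(0,t)$ and $(t,1)$, and use Lemma 1. □

**Proof of Theorem 1.** Put $a_n=\inf A_n$ and $\tilde a_n=1-\sup A_n$. Both decrease to zero. We have $J<\infty$ if and only if $\sum a_n$ and $\sum\tilde a_n\log(1/\tilde a_n)$ both converge.

*Step 1: the case $J=\infty$.* For every integer $k$ we have $kb_n\le b_{k^2n}$. Hence $J$ stays infinite when $b_n$ is replaced by $kb_n$, and it suffices to show that $\limsup T_n\ge\frac12$ a.s.

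Suppose $\sum a_n=\infty$. By the definition of $w^*$, there are $t_n\in[a_n/2,a_n]$ with $w(t_n)>b_n$. Lemma 4(i) shows that $n\hat F_n(t_n)\ge1$ infinitely often. If $nt_n\le\frac12$ eventually, we are done.

Otherwise, along a subsequence with $nt_n>\frac12$, put $n'=\lfloor1/(2t_n)\rfloor\le n$. Then $n'\to\infty$, $n't_n\to\frac12$ and $w(t_n)>b_{n'}$. Since $n'\hat F_{n'}(t_n)$ is an integer, $T_{n'}\ge\frac12-o(1)$.

If the second series diverges, apply the same argument to $n(1-\hat F_n)$, using Lemma 4(ii).

*Step 2: reductions.* From now on $J<\infty$. Let $A_n'=A_n\cap(0,G(4\log n)]$. The distances of its endpoints from 0 and 1 are non-increasing and satisfy the convergence conditions of Lemma 4. In particular they are $o(1/n)$. By Lemma 4, almost surely for large $n$ all $\mathbf D_{i,n}$ lie in the interior of $A'_{\lceil n/2\rceil}$.

For $n/2\le k\le n$ and $t\notin A_k'$ we therefore have $|\hat F_n(t)-t|=\min(t,1-t)=o(1/n)$. Since $w\le b_n$ on $A_n$, it follows that, uniformly in such $k$,
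$$T_n=\max\Big(T_{n,k},\ \frac n{b_n}\sup_{t\notin A_n}w(t)\min(t,1-t)\Big)+o(1).\tag{2.4}$$
Here $T_{n,k}$ is defined like $T_n$, with the supremum restricted to $A_k'$.

For $t=G(x)\in A_n'$, put $\eta=S_n/n-1$ and $z=x(1+\eta)$. By (2.2),
$$n(\hat F_n(t)-t)-Z(S_n,x/n)=n\,[G(z)-G(x)-\eta zg(z)].$$
By Taylor's formula and (2.1), the right side is $O(n\eta^2(1+x)\psi(x))=O(n^{1/3}\psi(x)^{1/2})$. With (2.3) this gives
$$\sup_{t=G(x)\in A_n'}\frac{w(t)}{b_n}\big|n(\hat F_n(t)-t)-Z(S_n,x/n)\big|\to0\quad\text{a.s.}\tag{2.5}$$

*Step 3: independent blocks.* Fix $0<\varepsilon<\frac12$ and define
$$\omega_n(z)=b_n^{-1}\sup\{w(G(x)):G(x)\in A_n',\ |z/x-1|<n^{-1/3}\},$$
$$\|f\|_n=\sup\{\omega_n(sy)|f(s,y)|:\ n/2<s<(1+2\varepsilon)n,\ y>0\}.$$
Only $sy\le5\log n$ matters here, and hence only $y\le r:=10n^{-1}\log n$.

Let $c_j=\sup_{I_j}\omega_n$. Each $x$ entering $c_j$ lies in $I_{j-1}\cup I_j\cup I_{j+1}$. For such $x$ we have $\min(w^*,b_n)\ge w(G(x))$ throughout $G(I_{j-2})$ or throughout $G(I_{j+2})$. Therefore
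$$n\sum_jc_j^p\psi_j\le CM_p(n).\tag{2.6}$$

Cut $\mathbb T$ into $\lfloor\sqrt n\rfloor$ equal arcs and remove a terminal arc of length $r$ from each. Call the remaining arcs $B_1,B_2,\dots$, and let $B_0$ be the union of the removed ones. For $y\le r$ the processes $Z_{B_i}$, $i\ge1$, depend on disjoint parts of the circle and are independent. Put $W=\sum_{i\ge1}Z_{B_i}=Z-Z_{B_0}$.

Use $\|f\|_n^p\le\sum_jc_j^p\sup_{sy\in I_j}|f|^p$ together with Lemma 3(i) and (2.6). This yields
$$E\|W\|_n^2\le CM_2(n)\to0,\qquad E\|Z_{B_0}\|_n^2\le Cn^{-1/2}\log n,\tag{2.7}$$
$$\sum_{i\ge1}E\|Z_{B_i}\|_n^3\le C\big[n^{-1/4}M_2(n)^{3/2}+M_3(n)\big]\le C\rho_n.\tag{2.8}$$
Lemmas 1 and 3(i) also give $\operatorname{Var}Z_{B_0}(s,y)\le Cn^{-1/2}(\log n)^2\operatorname{Var}Z(s,y)$. Hence, uniformly for $n/2\le s\le2n$ and $sy\le5\log n$,
$$\operatorname{Var}W(s,y)=(1+o(1))\,s\sigma^2(G(sy)).\tag{2.9}$$

*Step 4: the upper bound.* Suppose $\gamma<\lambda<\infty$. By Lemma 1 and (2.1), $\sigma(G(z))/\sigma(G(x))\to1$ uniformly for $x\le4\log n$ and $|z/x-1|<n^{-1/3}$. So (2.9) gives
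$$\sup\ \omega_n(sy)^2\operatorname{Var}W(s,y)\le(1+2\varepsilon+o(1))\,v_n,$$
the supremum being over the range in $\|\cdot\|_n$.

The function $\omega_n$ is lower semicontinuous and the processes are right-continuous in $(s,y)$. Hence $\|W\|_n$ is a supremum over rational $(s,y)$, and Fact A applies by passage to the limit from finite sets. Take $u=(1+2\varepsilon)\lambda$ there. With (2.7), (2.8) and Chebyshev's inequality for $Z_{B_0}$, we get
$$P\{\|Z\|_n>(1+2\varepsilon)\lambda+2\varepsilon\}\le\exp(-\lambda^2/(2v_n))+C\rho_n=:\theta_n .$$

We have $\sum\theta_n/n<\infty$. Let $n_k$ minimize $\theta_n$ over the integers in $[(1+\varepsilon)^{k/2},(1+\varepsilon)^{(k+1)/2})$. Then $\sum\theta_{n_k}<\infty$ and $n_{k+1}\le(1+\varepsilon)n_k$. By the Borel–Cantelli lemma, $\limsup\|Z\|_{n_k}\le(1+2\varepsilon)\lambda+2\varepsilon$ a.s.

For large $k$ and $n_k\le n\le n_{k+1}$ we have
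$$n_k/2<S_n<(1+2\varepsilon)n_k,\qquad|S_n/n-1|<n_k^{-1/3},\qquad b_n\ge b_{n_k}.$$
So (2.5) implies $T_{n,n_k}\le\|Z\|_{n_k}+o(1)$. Let $\varepsilon\downarrow0$ and $\lambda\downarrow\gamma$. By (2.4), $\limsup T_n\le\max(\gamma,\delta)$ a.s.

*Step 5: the lower bound.* By (2.4), $\limsup T_n\ge\delta$. Now let $0<\lambda<\gamma$ and put $p_n=\exp(-\lambda^2/(2v_n))$. Then $\sum p_n/n=\infty$. By Lemma 5, $v_n\to0$, and the series still diverges when restricted to those $n$ with $p_n>\rho_n$.

Fix an integer $h\ge1/\varepsilon$. From each dyadic block containing such $n$, select one with largest $p_n$. Then keep only the blocks whose index lies in a suitable residue class. This produces a sequence $n_k$ with
$$n_{k+1}\ge hn_k,\qquad p_{n_k}>\rho_{n_k},\qquad\sum p_{n_k}=\infty .$$

In what follows $n=n_k$. Choose $t=G(x)\in A_n$, depending on $k$, with $nw^2(t)\sigma^2(t)/b_n^2\sim v_n$. From $p_n>n^{-1/4}$ and $w(t)\le b_n$ we get $n\sigma^2(t)\ge c/\log n$. This forces $t\in A_n'$. Put
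$$\xi_i=w(t)Z_{B_i}(n,x/n)/b_n,\qquad\Xi_k=\sum_{i\ge1}\xi_i,\qquad\mathcal G_k=\mathcal F_{n/h}.$$
By (2.8) and (2.9), $\operatorname{Var}\Xi_k\sim v_n$ and $\sum E|\xi_i|^3\le Cp_n$. The $\xi_i$ remain independent conditionally on $\mathcal G_k$, and $\Xi_k$ is $\mathcal G_{k+1}$-measurable.

The set $\Pi_n$ is the union of $h$ i.i.d. layers, one for each time interval of length $n/h$. The conditional expectations of $\Xi_k$ given the individual layers are orthogonal and identically distributed. By Bessel's inequality, $\operatorname{Var}E(\Xi_k\mid\mathcal G_k)\le h^{-1}\operatorname{Var}\Xi_k$. Thus $V_k=\operatorname{Var}(\Xi_k\mid\mathcal G_k)$ satisfies $EV_k\ge(1-\varepsilon)\operatorname{Var}\Xi_k$.

Moreover, $V_k$ is the sum of the independent variables $\operatorname{Var}(\xi_i\mid\mathcal G_k)$. The von Bahr–Esseen and Jensen inequalities give
$$E|V_k-EV_k|^{3/2}\le C\sum E|\xi_i|^3\le Cp_n=o(v_n^{3/2}).$$
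Let $\Omega_k\in\mathcal G_k$ be the event that
$$|E(\Xi_k\mid\mathcal G_k)|\le\varepsilon,\qquad V_k\ge(1-\varepsilon)^2v_n,\qquad\sum_iE(|\xi_i|^3\mid\mathcal G_k)\le p_n^{1-\varepsilon}.$$
By Markov's inequality, $P(\Omega_k)\to1$. On $\Omega_k$, Fact B applied conditionally gives, for large $k$,
$$P\{\Xi_k>(1-\varepsilon)^2\lambda-\varepsilon\mid\mathcal G_k\}\ge1-\Phi\big((1-\varepsilon)\lambda/\sqrt{v_n}\big)-Cp_n^{1-\varepsilon}\ge p_n,$$
because the normal tail equals $p_n^{(1-\varepsilon)^2+o(1)}$.

Next, $\sum p_{n_k}1_{\Omega_k}=\infty$ a.s. Indeed, if this sum were bounded on an event $F$ of positive probability, then $\sum p_{n_k}P(F\cap\Omega_k)$ would be finite, although $P(F\cap\Omega_k)\to P(F)$. Lévy's conditional Borel–Cantelli lemma now yields
$$\limsup_{k\to\infty}\Xi_k\ge(1-\varepsilon)^2\lambda-\varepsilon\quad\text{a.s.}$$

By (2.7), Lemma 3(iii) and (2.3), both
$$\frac{w(t)}{b_n}|Z_{B_0}(n,x/n)|\qquad\text{and}\qquad\frac{w(t)}{b_n}\sup_{|s-n|\le n^{2/3}}|Z(s,x/n)-Z(n,x/n)|$$
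have second moments $O(n^{-1/3})$. They therefore tend to zero almost surely along $n_k$. So (2.5) gives $T_{n_k}\ge\Xi_k-o(1)$. Letting $\varepsilon\downarrow0$ and $\lambda\uparrow\gamma$, we obtain $\limsup T_n\ge\gamma$ a.s.

*Step 6: the last assertion.* Suppose $b_n/n$ is non-increasing. For $t\notin A_n$ we have $nw(t)/b_n\le nb_{\tau(t)}/b_n\le\tau(t)$. The function $\tau$ is integrable, and it is monotone on each side of $\frac12$. Hence $\tau(t)\min(t,1-t)\to0$ at both ends of $(0,1)$, and $\delta=0$. □

**Proof of Corollary 1.** Take $b_n=n^{1-\alpha}$ and $w(t)=1/(q(t)\tilde q(1-t))$. For $t\le\frac12$ we have $w^*(t)\asymp1/q_*(t)$ and $w^*(1-t)\asymp1/\tilde q_*(t)$. Also $|\tau-(w^*)^{1/(1-\alpha)}|\le1$. So $J<\infty$ is equivalent to (1.1) for $q_*,\tilde q_*$.

In that case $\delta=0$ by Theorem 1. Since $2-2\alpha>1$,
$$\sum_n\frac{M_2(n)}n\le\int\sum_n\min(\tau/n,1)^{2-2\alpha}\,d\mu\le C\int\tau\,d\mu<\infty .$$
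By (2.3), $\exp(-\lambda^2/(2v_n))\le2v_n/\lambda^2\le CM_2(n)/\lambda^2$. Hence $\gamma=0$, and Theorem 1 gives the result. □

**Proof of Corollary 2.** Take $b_n=(2nLLn)^{1/2}$. Then $\tau\asymp1+(w^*)^2/LLw^*$, so $J<\infty$ is equivalent to (1.4). In that case $\delta=0$ by Theorem 1. The series defining $\gamma$ is $\sum n^{-1}(Ln)^{-\lambda^2/H_n}$, where $H_n=\sup_{A_n}w^2\sigma^2$ increases to $\sup w^2\sigma^2$. It converges for $\lambda>\sup w\sigma$ and diverges for $\lambda<\sup w\sigma$. Thus $\gamma=\sup w\sigma$. □
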